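# On Learning Monotone Boolean Functions from Any Number of Examples or Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to a constant factor in the advantage, how well a monotone Boolean function of $n$ variables can be predicted under the uniform distribution after $s$ oracle calls, for every $n$ and $s$. With random examples the best error is $1/2-\Theta(\min\{\log s,\sqrt n\}/\sqrt n)$. With membership queries it is $1/2-\Theta(\min\{s,\log(sn),\sqrt n\}/\sqrt n)$. The hardness result of Blum, Burch, and Langford and the algorithm of O'Donnell and Wimmer had settled the case $s=n^{\Theta(1)}$. We show that this hardness result is tight for all larger $s$, and we replace it with stronger, tight bounds for small $s$. In particular, the best advantage possible in polynomial time, of order $(\log n)/\sqrt n$, takes only $\Theta(\log n)$ membership queries but requires $n^{\Omega(1)}$ random examples.

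## 1. Introduction

A function $f:\{-1,1\}^n\to\{-1,1\}$ is *monotone* if raising an input bit never lowers the output. The *correlation* of a hypothesis $h$ with $f$ is $\langle f,h\rangle=\mathbb E[f(x)h(x)]$ for uniform $x$, so correlation $\gamma$ means error $(1-\gamma)/2$. We allow hypotheses with values in $[-1,1]$. Replacing such an $h$ by $\operatorname{sign}(h-\theta)$, with $\theta$ uniform in $[-1,1]$, gives a Boolean hypothesis with the same expected correlation.

A learner sees the target through one of two oracles. SAMPLE returns $(x,f(x))$ for a uniform $x$, and MEMBER returns $f(x)$ at a point the learner chooses. Let $\gamma_{\rm ex}(n,s)$ be the largest expected correlation that a randomized learner can guarantee on every monotone target with $s$ calls to SAMPLE. Define $\gamma_{\rm mq}(n,s)$ in the same way for MEMBER. Queries can simulate examples, so $\gamma_{\rm ex}\le\gamma_{\rm mq}$.

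Blum, Burch, and Langford [4] obtained correlation $\Omega(1/\sqrt n)$ in polynomial time, using only the majority function and the two constants. They also proved [4, Theorem 10] that for large $n$ and every $s\ge n$,
$$\gamma_{\rm mq}(n,s)=O(\log(sn)/\sqrt n).\tag{1}$$
Since extra queries cannot hurt, (1) holds for $s<n$ too. Amano and Maruoka [1] sharpened the analysis of majority. O'Donnell and Wimmer [13] then showed that a constant, a single variable, or majority always has correlation $\Omega((\log n)/\sqrt n)$. This matches (1) when $s$ is a fixed power of $n$.

At the far end of the range, Bshouty and Tamon [5] reach constant correlation with $2^{O(\sqrt n\log n)}$ examples. In between, the strongest tool we know of is the theorem of Kelman, Kindler, Lifshitz, Minzer, and Safra [10], which approximates a function of total influence $K$ with $2^{O(K\log K)}$ Fourier coefficients. An argument based on it misses (1) by a factor of $\log\log s$. Removing the logarithm from that theorem is essentially the Fourier entropy–influence conjecture, which we neither assume nor prove.

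This paper finds both learning curves over their whole range.

**Theorem 1** *For all $n,s\ge2$, with absolute implied constants,*
$$\gamma_{\rm ex}(n,s)=\Theta\!\left(\frac{\min\{\log s,\ \sqrt n\}}{\sqrt n}\right),\qquad 
\gamma_{\rm mq}(n,s)=\Theta\!\left(\frac{\min\{s,\ \log(sn),\ \sqrt n\}}{\sqrt n}\right).$$

Thus correlation $k/\sqrt n$ costs $2^{\Theta(k)}$ examples for every $k$ between a large constant and a small multiple of $\sqrt n$. Queries save an exponential amount when $s\le\log n$, and they improve the correlation by at most a constant factor when $s\ge n$.

Our learners for $s\le n$ run in time $O(sn)$. For $s>n$ our result, like (1), concerns only the number of oracle calls, and we claim no efficient algorithm.

Logarithms and mutual information $I(\cdot\,;\cdot)$ are in base 2. For a real function $g$ on the cube, put
$$\partial_i g=\tfrac12\big(g|_{x_i=1}-g|_{x_i=-1}\big),\qquad \mathrm{Inf}_i(g)=\|\partial_i g\|_1,\qquad \mathrm{Inf}(g)=\sum_i\mathrm{Inf}_i(g).$$
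For monotone Boolean $f$ we have $\partial_i f\in\{0,1\}$ and $\mathrm{Inf}_i(f)=\hat f(\{i\})$. An unmarked norm is the $L^2$ norm, $g^{\le d}$ is the part of $g$ of Fourier degree at most $d$, and $\Sigma_B=\sum_{i\in B}x_i$.

We use two standard inequalities. By hypercontractivity [12, Chapter 9], if $|g|\le1$ then
$$\|g^{\le d}\|^2\le3^d\|g\|_{4/3}^2\le 3^d\|g\|_1^{3/2}.\tag{2}$$
By Pinsker's and Jensen's inequalities, random variables $U,V\in[-1,1]$ satisfy
$$\big|\mathbb E\big[(U-\mathbb E[U|Z])(V-\mathbb E[V|Z])\big]\big|\le\sqrt{2I(U;V\mid Z)}.\tag{3}$$

## 2. Learning with few oracle calls

Following O'Donnell and Wimmer [13], we distinguish three kinds of target: biased ones, those well correlated with majority, and those with an influential variable. Our budget may be too small to identify that variable. It is enough, however, to shorten the list of candidates and take a vote among them.

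**Theorem 2** *(a) For $2\le s\le n$, we have $\gamma_{\rm ex}(n,s)=\Omega((\log s)/\sqrt n)$.*

*(b) For $1\le s\le\log n$, we have $\gamma_{\rm mq}(n,s)=\Omega(s/\sqrt n)$.*

*Both learners run in time $O(sn)$.*

The vote is a softened majority. Put $h_\emptyset=0$, and for nonempty $B\subseteq[n]$ put
$$h_B(x)=\frac12\sum_{i\in B}\frac{x_i}{\sqrt{|B|}+|\Sigma_{B\setminus\{i\}}|}.$$
Write $z=\Sigma_{[n]}/\sqrt n$, and define the *central influence* of a monotone $f$ by
$$\mathrm{CI}(f)=\sum_i\mathbb E\left[\frac{\partial_i f}{1+|z|}\right].$$
Call $f$ *$K$-flat* if $|\mathbb Ef|\le1/2$ and $\mathrm{CI}(f)\le K$. The theorem rests on two lemmas, whose proofs follow it.

**Lemma 3** *We have $|h_B|\le1$. For monotone $f$ and nonempty $B$,*
$$\langle f,h_B\rangle\ge\sum_{i\in B}\frac{\mathrm{Inf}_i(f)^2}{4\sqrt{|B|}}\qquad\text{and}\qquad\langle f,h_{[n]}\rangle\ge\frac{\mathrm{CI}(f)}{4\sqrt n}.$$

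**Lemma 4** *There is an absolute constant $C\ge1$ such that every $K$-flat $f$, with $K\ge1$, has the following properties.*

*(a) Some variable has influence at least $2^{-CK}$.*

*(b) Let $R\ge1$, and obtain $y$ from a uniform $x$ by resampling each bit with probability $1/(KR^3)$. Then $\Pr[f(x)\ne f(y)]\le6/R^2$.*

**Proof of Theorem 2.** The *basic learner* tosses a fair coin. On heads it outputs the constant equal to the label of one random point, and on tails it outputs $h_{[n]}$. Its expected correlation is $\frac12(\mathbb Ef)^2+\frac12\langle f,h_{[n]}\rangle$. By Lemma 3 this is never negative, and it is at least
$$\tfrac18\min\{1,K/\sqrt n\}\quad\text{if $f$ is not $K$-flat.}\tag{4}$$
If $f$ is 1-flat, the correlation is $\Omega(1/\sqrt n)$ by Lemmas 3 and 4(a). So the basic learner always achieves $\Omega(1/\sqrt n)$, and we may assume that $s$ exceeds a large constant.

For each part we give a procedure that outputs some $h_B$ and does well on $K$-flat targets. Its correlation is nonnegative on every monotone target. By (4), choosing at random between it and the basic learner proves the theorem.

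*(a)* Let $K=(\log s)/(8C)$ and $\tau=s^{-1/8}$. Take $B$ to be the set of variables whose empirical correlation with the $s$ labels is at least $\tau/2$.

A $K$-flat target has a variable $i$ of influence at least $\tau$, and Hoeffding's inequality gives $\Pr[i\notin B]\le e^{-s\tau^2/8}\le1/4$. By Parseval's identity, at most $16/\tau^2$ variables have influence at least $\tau/4$. Each other variable enters $B$ with probability at most $e^{-s\tau^2/32}$. Since $s\le n$,
$$\mathbb E|B|\le16s^{1/4}+ne^{-s^{3/4}/32}\le17ns^{-3/4}.$$
So with probability at least $1/2$, both $i\in B$ and $|B|\le68ns^{-3/4}$. Lemma 3 now gives expected correlation $\Omega(s^{1/8}/\sqrt n)$, which suffices.

*(b)* Let
$$K=\frac{s}{24C},\qquad\tau=2^{-s/24},\qquad R=\sqrt{48s/\tau},\qquad\delta=\frac1{KR^3}.$$
Choose a uniform $x$, and a set $J$ containing each variable independently with probability $\delta$. Query $s$ points $y^1,\dots,y^s$ that equal $x$ outside $J$ and have fresh uniform bits on $J$. Take
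$$B=\{j\in J: y^k_j=f(y^k)\text{ for all }k\}.$$

Let $f$ be $K$-flat, and let $i$ have influence at least $\tau$. If $\partial_if(x)\ne\partial_if(y^k)$, then some common value of the $i$th bit makes $f(x)\ne f(y^k)$. Both points receive that value with probability at least $1/4$, independently of their other bits. Lemma 4(b) therefore gives
$$\Pr[\partial_if(x)\ne\partial_if(y^k)]\le24/R^2=\tau/(2s).$$
So with probability at least $\tau/2$ we have $\partial_if(y^k)=1$ for all $k$. This event is independent of the event $i\in J$.

Put $p=\delta\tau$. With probability at least $p/2$ both events occur. In that case $f(y^k)=y_i^k$ for all $k$, and $B=\{i\}\cup B'$, where
$$B'=\{j\in J\setminus\{i\}:y_j^k=y_i^k\text{ for all }k\}.$$
Unconditionally, $\mathbb E|B'|\le n2^{-s}$, so $|B'|>4n2^{-s}/p$ has probability at most $p/4$. Since $2^s\le n$, with probability at least $p/4$ we have $i\in B$ and $|B|\le5n2^{-s}/p$.

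Finally $p=\Omega((\tau/s)^{5/2})$. By Lemma 3 the expected correlation is
$$\Omega\!\left(\frac{p^{3/2}\tau^22^{s/2}}{\sqrt n}\right)=\Omega\!\left(\frac{2^{s/4}}{s^4\sqrt n}\right)=\Omega\!\left(\frac s{\sqrt n}\right).\qquad∎$$

**Proof of Lemma 3.** Let $m=|B|$, $\Sigma=\Sigma_B$, and $\kappa(v)=1/(\sqrt m+|v|)$. Grouping the terms by the sign of $x_i$ gives
$$2h_B=\frac m2\big(\kappa(\Sigma-1)-\kappa(\Sigma+1)\big)+\frac\Sigma2\big(\kappa(\Sigma-1)+\kappa(\Sigma+1)\big).$$
The first term has magnitude at most 1 because $\kappa$ is $(1/m)$-Lipschitz. So does the second, because $|\Sigma|\le1+|\Sigma\pm1|$.

The denominator $w_i=\sqrt m+|\Sigma_{B\setminus\{i\}}|$ does not depend on $x_i$, so
$$\langle f,h_B\rangle=\tfrac12\sum_{i\in B}\mathbb E[\partial_if/w_i].$$
By Cauchy–Schwarz, $\mathrm{Inf}_i(f)^2\le\mathbb E[\partial_if/w_i]\,\mathbb E[w_i]$, and $\mathbb E[w_i]\le2\sqrt m$. This proves the first bound. For the second, note that $w_i\le2\sqrt n(1+|z|)$ when $B=[n]$. ∎

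**Proof of Lemma 4.** Part (a) is a form of the structure theorem of [13]. We obtain it by damping $f$ away from the middle layers and then using the argument of Kahn, Kalai, and Linial [9].

For $R\ge1$ put $\omega=R/(R+|z|)$ and $g=\omega f$. Then $\|f-g\|\le\|z\|/R=1/R$. With a bar denoting the average over $x_i$,
$$\partial_ig=A_i+A_i',\qquad A_i=\bar\omega\,\partial_if,\qquad A'_i=\bar f\,\partial_i\omega.$$
Here $0\le A_i\le\partial_if$, $\sum_i\mathbb EA_i\le RK$, and $|A_i'|\le1/(R\sqrt n)$. Hence
$$\sum_S|S|\hat g(S)^2=\sum_i\|\partial_ig\|^2\le2RK+2/R^2\le4RK.\tag{5}$$

For (a), take $R=10$ and $d=400K$, and let $\tau$ be the largest influence of $f$. We have $\operatorname{Var}g\ge(\sqrt3/2-1/10)^2>1/2$. By (5), the Fourier weight of $g$ above degree $d$ is at most $0.1$. By (2), its weight on degrees $1$ through $d$ is at most
$$\sum_i\|(\partial_ig)^{\le d}\|^2\le2\cdot3^d\sum_i(\mathbb EA_i)^{3/2}+0.02\le20K3^d\sqrt\tau+0.02.$$
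So $20K3^d\sqrt\tau\ge0.38$, which proves (a).

For (b), put $\delta=1/(KR^3)$. By (5),
$$\mathbb E(g(x)-g(y))^2=2\sum_S\big(1-(1-\delta)^{|S|}\big)\hat g(S)^2\le8/R^2.$$
The triangle inequality now gives $4\Pr[f(x)\ne f(y)]\le(2+\sqrt8)^2/R^2\le24/R^2$. ∎

## 3. Learning with many examples

Once $K$ is much larger than $\log n$, Lemma 4(a) is of no use. We show instead that about $2^{O(K)}$ bits of information suffice to approximate a $K$-flat target.

**Theorem 5** *For $s\ge n$, we have $\gamma_{\rm ex}(n,s)=\Omega(\min\{1,(\log s)/\sqrt n\})$.*

A *random function* will mean a random map from a cube to $[-1,1]$ whose distribution has finite support. Its *distortion at rate $r$* is
$$D_F(r)=\inf\big\{\mathbb E\|F-W\|^2: I(F;W)\le r\big\},$$
where $W$ ranges over random functions jointly distributed with $F$. We argue as though the infimum were attained, since an arbitrarily small slack affects nothing.

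The distortion is nonincreasing in $r$ and at most 1. If $F$ and $G$ are jointly distributed, we may generate $W$ from $G$ alone, and data processing gives
$$D_F(r)\le2D_G(r)+2\,\mathbb E\|F-G\|^2.\tag{6}$$

Split the variables into two groups, and write inputs as $(x,y)$. The split may be fixed, or random and independent of $F$. Fixing $y$ uniformly at random gives a random *column* $F^{\rm col}=F(\cdot,y)$. Fixing $x$ gives a random *row* $F^{\rm row}$. We regard both as functions on the whole cube that ignore the fixed variables.

**Lemma 6** *For every random function $F$ and every integer $M\ge1$,*
$$\sum_{j=0}^{M-1}D_F(64M^52^j)\le\sum_{j=0}^{M-1}D_{F^{\rm col}}(2^j)+\sum_{j=0}^{M-1}D_{F^{\rm row}}(2^j)+1.$$

**Lemma 7** *If a random function $F$ of $n$ variables has $\mathbb E\,\mathrm{Inf}(F)\le K$, and $1\le K\le M$, then*
$$\sum_{j=0}^{M-1}D_F(2^j)\le O(\sqrt{MK})+\log\log(2n).$$

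Lemma 7 does not apply directly to flat functions, since $\mathrm{CI}$ discounts the layers far from the middle. It does apply to their typical rows and columns.

**Proof of Theorem 5.** We may assume $n$ is large, since otherwise the basic learner suffices. There are finitely many targets and finitely many deterministic learners with Boolean hypotheses. By the minimax theorem, it is therefore enough to learn a random monotone target $F$ whose distribution is known.

Let $M=\lfloor(\log s)/2\rfloor$ and $K=cM$, for a small absolute constant $c>0$. If $F$ fails to be $K$-flat with probability at least $1/100$, then (4) finishes the proof. So assume otherwise. Let $F_0$ equal $F$ when $F$ is $K$-flat, and the zero function when it is not.

*Choosing a split.* For $P\subseteq[n]$, put $z_1=\Sigma_P/\sqrt n$ and $z_2=z-z_1$. Let $\chi_k$ be the indicator of $|z_k|\le10$. For a fixed input and a uniformly random $P$, the quantity $z-2z_1$ has mean square 1. Therefore
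$$(1+|z|)\,\mathbb E_P\chi_1\le21+\mathbb E_P|z-2z_1|\le22,$$
and likewise for $\chi_2$. By the definition of $\mathrm{CI}$, we can fix a set $P$ such that
$$\mathbb E\Big[\chi_1\sum_{i\notin P}\partial_iF_0\Big]+\mathbb E\Big[\chi_2\sum_{i\in P}\partial_iF_0\Big]\le44K.\tag{7}$$

*Bounding the distortion.* Let $G=\chi_1\chi_2F_0$. Since $\mathbb Ez_1^2+\mathbb Ez_2^2=1$, Chebyshev's inequality gives $\mathbb E\|F-G\|^2\le2/100$.

Let $x$ denote the variables in $P$. A row of $G$ is the fixed function $\chi_2$ times the random function $\chi_1(x)F_0(x,\cdot)$. By (7), the latter has expected total influence at most $44K$. Multiplying by a fixed indicator cannot increase distortion. The same holds for columns, so Lemmas 6 and 7 give
$$M\cdot D_G(64M^52^M)\le O(\sqrt c\,M+\log\log n).$$
Recall that $s\ge n$. For small $c$ and large $n$, the right side is at most $M/10$, and $64M^52^M\le s/32$. By (6), there is a $W$ with
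$$I(F;W)\le s/32\qquad\text{and}\qquad\mathbb E\|F-W\|^2\le1/4.$$

*Predicting.* Draw examples $e_1,\dots,e_s$ that are independent of $W$ given $F$. By the chain rule, some $t<s$ has $I(W;e_{t+1}\mid e_1,\dots,e_t)\le1/32$. The learner outputs $h=\mathbb E[F\mid e_1,\dots,e_t]$.

Write $e_{t+1}=(X,Y)$. Applying (3) with $Z=(e_1,\dots,e_t,X)$ gives $|\mathbb E[(Y-h(X))W(X)]|\le1/4$. Also $\mathbb E(Y-h(X))^2\le1$. By Cauchy–Schwarz,
$$1-\mathbb E[Yh(X)]=\mathbb E[(Y-h(X))Y]\le\sqrt{\mathbb E(Y-W(X))^2}+\tfrac14\le\tfrac34.$$
So in this case the expected correlation is at least $1/4$. ∎

### 3.1. Rows and columns

The idea behind Lemma 6 is to reveal approximations of many random columns. After enough of them, one more column says almost nothing new about a given row. This is the pinning argument of Montanari [11] and of Raghavendra and Tan [14].

Column predictions also serve as data for rows in Gheorghiu's Cartesian grid method [7], where the losses from different blocks add. Here we sum over all rates at once. That leaves coefficient 1 on each sum in Lemma 6, which is what allows us to iterate it.

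**Proof of Lemma 6.** Let $P$ denote the split. For each $a<M$, fix a randomized map attaining $D_{F^{\rm col}}(2^a)$. Average its output over the $y$ variables, which does not increase the error. An *$a$-sketch of a column* is a pair $(y,u)$, where $y$ is uniform and $u$ is the resulting approximation of $F(\cdot,y)$. Since $y$ is independent of $F$ given $P$, data processing gives
$$I(F;(y,u)\mid P)\le2^a.$$
Define sketches of rows in the same way.

*The information revealed.* Put $Q=32M^4$. For each $a$, draw a sequence of $a$-sketches of columns, all independent given $(F,P)$. For $0\le a\le j<M$, independently choose a uniform integer
$$t_{a,j}\in[2^{j-a}Q,\ 2^{j-a+1}Q).$$
Let $Z_j$ consist of $P$, all these integers, and the first $t_{a,j}$ of the $a$-sketches for every $a\le j$. Then $Z_{j+1}$ determines $Z_j$. By conditional independence of the sketches,
$$I(F;Z_j)\le\sum_{a\le j}2^{j-a+1}Q\cdot2^a\le64M^52^j.$$

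Take a fresh uniform point $(x,y)$ and put $Y=F(x,y)$. For $j<M$, let $E_j$ denote conditional expectation given $(Z_j,x,y)$, and let $E_M$ be the identity. In the rest of this proof, norms and inner products are those of real random variables. Using $\mathbb E[F\mid Z_j]$ as the approximation of $F$, we get
$$D_F(64M^52^j)\le\|Y-E_jY\|^2.\tag{8}$$

With fresh randomness, form sketches $(y,u_a)$ and $(x,v_b)$ of the column and the row through $(x,y)$, for all $a,b<M$. Put $U_a=u_a(x)$ and $V_b=v_b(y)$. Then
$$\|Y-U_a\|^2\le D_{F^{\rm col}}(2^a),\qquad\|Y-V_b\|^2\le D_{F^{\rm row}}(2^b).\tag{9}$$

*Pinning.* Suppose $a+b\le j<M$, and fix all the integers except $t_{a,j}$. Let $q_1,q_2,\dots$ be the sequence of $a$-sketches. Let $O$ consist of $P$ and the sketches of other types in $Z_j$. By the chain rule and data processing,
$$\sum_t I\big((x,v_b);q_{t+1}\mid O,q_1,\dots,q_t\big)\le I\big((x,v_b);F\mid P\big)\le2^b.$$
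In each term we may replace $q_{t+1}$ by $(y,u_a)$, since this does not change the joint distribution. Averaging over the $2^{j-a}Q$ values of $t_{a,j}$ gives
$$I\big((x,v_b);(y,u_a)\mid Z_j\big)\le1/Q.$$
It follows that $I(U_a;V_b\mid Z_j,x,y)\le1/Q$. By (3),
$$|\langle U_a-E_jU_a,\ V_b-E_jV_b\rangle|\le\frac1{4M^2}.\tag{10}$$
This also holds trivially for $j=M$.

*Summing over rates.* The operators $\Delta_j=E_{j+1}-E_j$, for $0\le j<M$, are mutually orthogonal projections. Let $j=a+b<M$. The inner products in (10) at $j$ and at $j+1$ differ by exactly $\langle\Delta_jU_a,\Delta_jV_b\rangle$, which therefore has magnitude at most $1/(2M^2)$.

Any three vectors satisfy
$$\|p\|^2\le\|p-u\|^2+\|p-v\|^2+2\langle u,v\rangle,$$
because the right side exceeds the left by $\|p-u-v\|^2$. Thus
$$\|\Delta_jY\|^2\le\|\Delta_j(Y-U_a)\|^2+\|\Delta_j(Y-V_b)\|^2+1/M^2.$$
Sum this over all pairs $a,b\ge0$ with $a+b<M$. The left side becomes
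$$\sum_{j<M}(j+1)\|\Delta_jY\|^2=\sum_{j<M}\|Y-E_jY\|^2.$$
By orthogonality, the right side is at most $\sum_a\|Y-U_a\|^2+\sum_b\|Y-V_b\|^2+1$. Now apply (8) and (9). ∎

### 3.2. Halving the influence

We prove Lemma 7 by applying Lemma 6 to random splits, each of which halves the influence. Random partitions are used to lower the degree in a similar way in [10].

Call a random function *$K$-smooth* if
$$\mathbb E\,\mathrm{Inf}(F)\le K\qquad\text{and}\qquad\mathbb E\sum_S(1+1/K)^{|S|}\hat F(S)^2\le1.$$
Under a uniformly random split, the rows and columns of a $K$-smooth function are $(K/2)$-smooth. Indeed, each variable stays free with probability $1/2$, which halves the expected influence. If $P$ is the set of free variables, then in expectation the restriction moves the Fourier weight of $S$ to $S\cap P$. The second condition follows from $\mathbb E_P(1+2/K)^{|S\cap P|}=(1+1/K)^{|S|}$.

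One obstacle remains. Naming a variable costs $\log n$ bits, and we cannot afford this factor in every branch of the recursion. The next two claims let us pass to a smaller cube before each split. In both, $K$ and $u$ are positive integers, $F$ is a $K$-smooth function of $n$ variables, and
$$\ell=\log(2n),\qquad\eta=2^{-u},\qquad d=2Ku,\qquad N=\min\{n,2^{16Ku}\}.$$
Let $J=\{j_1,\dots,j_N\}$ be the $N$ most influential variables of $F$, with ties broken by index. Let $F_J$ be the average of $F$ over the other variables.

**Claim 1** *We have $\mathbb E\|F-F^{\le d}\|^2\le\eta^2$, $\ \mathbb E\|F-F_J\|^2\le2\eta^2$, and $D_F(2^{70K^2u^2}\ell)\le3\eta^2$.*

This is Friedgut's junta argument [6], which Biau [3] also applies to bounded functions. The calculation is in the appendix.

Write $F_J(x)=G(x_{j_1},\dots,x_{j_N})$. Choose uniform signs $\sigma\in\{-1,1\}^N$ independently of $F$, and put $\tilde F(y)=G(\sigma_1y_1,\dots,\sigma_Ny_N)$. Averaging deletes Fourier coefficients and does not increase influences. So $\tilde F$ is a $K$-smooth function of only $N$ variables.

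**Claim 2** *There is an absolute constant $C'$ such that, for all $r\ge1$,*
$$D_F(C'd\eta^{-2}r\ell)\le D_{\tilde F}(r)+6\eta.$$

**Proof.** An approximation of rate $r$ knows little about the signs, so it can make real use of only a few variables. We need to name only those. The count follows the entropy proof of Chang's inequality [8].

Generate $W$ from $\tilde F$ so as to attain $D_{\tilde F}(r)$. Then $I((F,\sigma);W)\le r$. Put
$$\sigma_S=\prod_{k\in S}\sigma_k,\qquad\beta_S=\mathbb E[\sigma_S\mid F,W].$$
Let $T$ be the union of the sets $S$ with $|S|\le d$ and $|\beta_S|>\eta$. Among these sets, choose a maximal family $S_1,\dots,S_m$ that is linearly independent over $\mathbb F_2$. Its union is also $T$, so $|T|\le dm$.

Under uniform $\sigma$, the signs $\sigma_{S_1},\dots,\sigma_{S_m}$ are independent and fair. Given the values of $F$ and $W$, each has entropy at most $1-\eta^2/2$. So the conditional distribution of $\sigma$ has relative entropy at least $m\eta^2/2$ from uniform. The mean of this relative entropy is $I(\sigma;W\mid F)\le r$. Hence $\mathbb E|T|\le2dr/\eta^2$.

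Let $W'$ be the average of $W$ over the variables outside $T$. Treating $|S|\le d$ and $|S|>d$ separately, Cauchy–Schwarz and Claim 1 give
$$\mathbb E\langle\tilde F,W-W'\rangle=\mathbb E\sum_{S\not\subseteq T}\beta_S\hat G(S)\hat W(S)\le\eta+\mathbb E\|G-G^{\le d}\|\le2\eta.$$
Since $\|W'\|\le\|W\|$, it follows that $\mathbb E\|\tilde F-W'\|^2\le D_{\tilde F}(r)+4\eta$.

Now put $W''(x)=W'(\sigma_1x_{j_1},\dots,\sigma_Nx_{j_N})$. By orthogonality,
$$\mathbb E\|F-W''\|^2=\mathbb E\|F-F_J\|^2+\mathbb E\|\tilde F-W'\|^2\le D_{\tilde F}(r)+6\eta.$$
The function $W''$ is determined by $W$ and the list of triples $(k,j_k,\sigma_k)$ for $k\in T$. This list has a prefix-free encoding of length $O((|T|+1)\ell)$. Therefore $I(F;W'')\le r+O(d\eta^{-2}r\ell)$. ∎

**Proof of Lemma 7.** For a random function $F$ of $n$ variables, define
$$\Lambda(F)=\sum_{j\ge0}D_F\big(2^j\log(2n)\big).$$
Shifting the index shows that
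$$\sum_{j\ge0}D_F(2^j)\le\Lambda(F)+\lceil\log\log(2n)\rceil.\tag{11}$$
Let $\lambda(K)$ be the supremum of $\Lambda$ over all $K$-smooth functions of any number of variables. We first show that $\lambda(K)=O(K)$ when $K$ is a power of 2.

For $K$-smooth $F$, Claim 1 bounds the contribution to $\Lambda(F)$ of the terms with $j\ge70K^2u^2$ by
$$\sum_{v\ge u}70K^2(2v+1)\cdot3\cdot4^{-v}=O(K^2u4^{-u}).\tag{12}$$
In particular, $\lambda(1)$ is finite.

Now let $K\ge2$. Take $u=4\log(2K)$ and $M'=70K^2u^2$. Then both (12) and $\eta M'$ are $O(1)$. The factor $C'd\eta^{-2}\cdot64M'^5$ is polynomial in $K$, so multiplying the rate by it shifts $j$ by $O(\log K)$. Claim 2 thus gives
$$\Lambda(F)\le\sum_{j<M'}D_{\tilde F}(64M'^52^j)+O(\log K).$$
Apply Lemma 6 to $\tilde F$ with a uniformly random split. Its rows and columns are $(K/2)$-smooth functions of $N$ variables, and $\log\log(2N)=O(\log K)$. By (11),
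$$\lambda(K)\le2\lambda(K/2)+O(\log K).$$
Dividing by $K$ and iterating gives $\lambda(K)/K\le\lambda(1)+O(\sum_k k2^{-k})=O(1)$.

Finally, let $F$, $K$, and $M$ be as in the lemma. Choose a power of two $L$ with $\sqrt{MK}\le L<2\sqrt{MK}$, so that $L\ge K$. Put $\rho=(1+1/L)^{-1/2}$, and let $F'=T_\rho F$, where the noise operator $T_\rho$ multiplies $\hat F(S)$ by $\rho^{|S|}$. As $T_\rho$ is an average of translations, $|F'|\le1$ and $\mathrm{Inf}(F')\le\mathrm{Inf}(F)$. By the choice of $\rho$, the function $F'$ is $L$-smooth.

Since $(1-\rho^k)^2\le k/(2L)$ and $\sum_S|S|\hat F(S)^2\le\mathrm{Inf}(F)$, we have $\mathbb E\|F-F'\|^2\le K/(2L)$. Shifting the index as in (11) and then using (6),
$$\sum_{j<M}D_F(2^j)\le\lceil\log\log(2n)\rceil+2\lambda(L)+MK/L\le\log\log(2n)+O(\sqrt{MK}).\qquad∎$$

## 4. Hardness of learning

The bound (1) never falls below order $(\log n)/\sqrt n$. We now prove stronger bounds for small $s$. They hold however much computation the learner performs.

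**Theorem 8** *Let $n$ be sufficiently large.*

*(a) If $2\le s\le n^{1/3}$, then $\gamma_{\rm ex}(n,s)=O((\log s)/\sqrt n)$.*

*(b) If $1\le s\le(\log n)/10$, then $\gamma_{\rm mq}(n,s)=O(s/\sqrt n)$.*

**Proof.** In both parts we hide a small tribes function [2] on randomly chosen variables. The target is then random, so it suffices to consider deterministic learners.

Given $t$, take an OR of disjoint ANDs of width $t$. Use as many ANDs as possible while keeping the probability of output 1 at most $1/2$. This probability is then within $2^{-t}$ of $1/2$. Make the function exactly balanced by repeatedly changing the value at a maximal negative point. The result is a monotone function $g$ of $m\le t2^t$ variables with $\mathbb Eg=0$. Each of its influences is at most $\alpha=4\cdot2^{-t}$, so $m\alpha\le4t$.

*(a)* Take $t=\lceil\log s\rceil+2$, so that $s\alpha\le1$ and $m^2\le n$. Let $F$ be $g$ applied to a uniformly random sequence of $m$ distinct variables.

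Let $X=(x^0,\dots,x^s)$ consist of the test point and the sample points, and put $Y_k=F(x^k)$. For fixed $X$, the learner's prediction is a function of $Y_1,\dots,Y_s$ bounded by 1. So it has an expansion $\sum_{T\subseteq[s]}c_T(X)\prod_{k\in T}Y_k$ with $\sum_Tc_T(X)^2\le1$. By Cauchy–Schwarz, the square of the expected correlation is at most
$$\mathbb E_X\sum_T\Big(\mathbb E_F\Big[Y_0\prod_{k\in T}Y_k\Big]\Big)^2=\mathbb E\big[\rho(1+\rho)^s\big].$$
Here $\rho=\langle F,F'\rangle$, with $F'$ an independent copy of $F$.

The two copies share exactly $k$ variables with probability at most $\binom mk(m/n)^k\le(m^2/n)^k/k!$. In that event, $\rho$ is the sum of $\hat F(S)\hat F'(S)$ over nonempty sets $S$ of shared variables. In particular $\rho=0$ when $k=0$.

Each coefficient in this sum has magnitude at most $\alpha$, so $|\rho|\le2^k\alpha^2$. Each copy has Fourier weight at most $k\alpha$ on these sets, so also $|\rho|\le k\alpha$, and hence $(1+\rho)^s\le e^k$. Therefore
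$$\mathbb E\big[\rho(1+\rho)^s\big]\le\alpha^2\sum_{k\ge1}\frac{(2em^2/n)^k}{k!}=O(\alpha^2m^2/n)=O(t^2/n).$$

*(b)* Take $t=2s$, so that $(t2^t)^4\le n$. Let $F(x)=g(x_{i_1},\dots,x_{i_m})$, where the indices are now independent and uniform in $[n]$. A deterministic learner has at most $2^s$ possible outputs. We bound the mean and the variance of $\langle F,h\rangle$ for each fixed $h$ with $|h|\le1$.

For the mean, note that $\mathbb E_FF(x)=\phi(\Sigma_{[n]}/n)$, where $\phi(\beta)$ is the expectation of $g$ on independent bits of mean $\beta$. We have $\phi(0)=0$, $0\le\phi'(0)\le4t$, and $|\phi''|\le m^2$ on $[-1,1]$. So
$$\mathbb E\langle F,h\rangle\le\frac{4t}{\sqrt n}+\frac{m^2}{2n}\le\frac{5t}{\sqrt n}.$$

For the variance, fix every index except $i_k$. Then $F=A+x_{i_k}A'$, where neither $A$ nor $A'=(\partial_kg)(x_{i_1},\dots,x_{i_m})$ depends on the choice of $i_k$. Thus $\langle F,h\rangle$ is a constant plus $\widehat{hA'}(\{i_k\})$. By (2), its variance over $i_k$ is at most $3\|A'\|_1^{3/2}/n$.

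We have $\|A'\|_1\le\alpha$ when the fixed indices are distinct, which fails with probability at most $m^2/n$. By the Efron–Stein inequality, the total variance is at most the sum over $k$ of these expected conditional variances. So
$$\operatorname{Var}\langle F,h\rangle\le\frac{3m}n\Big(\alpha^{3/2}+\frac{m^2}n\Big)\le\frac{27t\,2^{-s}}n.$$

The expected maximum of finitely many random variables is at most their largest mean plus the square root of the sum of their variances. The learner's expected correlation is therefore at most $5t/\sqrt n+\sqrt{27t/n}=O(s/\sqrt n)$. ∎

**Proof of Theorem 1.** For bounded $n$, the basic learner and the trivial bound $\gamma\le1$ suffice, so let $n$ be large.

For examples, Theorems 2(a) and 5 supply the learner. The matching limit is Theorem 8(a) when $s\le n^{1/3}$. For larger $s$ it follows from (1) and $\gamma\le1$, since then $\log(sn)=O(\log s)$.

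For queries, Theorem 2(b) supplies the learner when $s\le\log n$. When $\log n<s\le n$, use the same learner with $\lfloor\log n\rfloor$ queries. When $s>n$, use Theorem 5. The matching limit is Theorem 8(b) when $s\le(\log n)/10$. For larger $s$ it follows from (1) and $\gamma\le1$, since then $\log(sn)=O(s)$. ∎

## 5. Conclusions

The best correlation with a monotone target is now known within a constant factor for every number of examples and every number of queries. The two oracles differ exponentially in cost up to correlation about $(\log n)/\sqrt n$, and they give the same order of correlation once $s\ge n$.

Two questions remain. The first concerns running time. The learner of Theorem 5 comes from the minimax theorem, and we do not know whether its guarantee can be met from random examples in time polynomial in $s$. The second concerns the leading constant. Our proofs make no attempt to optimize it, and it would be interesting to know whether the random DNF formulas of [4] are asymptotically the hardest targets when $s$ is superpolynomial.

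## Appendix

**Proof of Claim 1.** We have $(1+1/K)^d\ge2^{d/K}=\eta^{-2}$. The definition of smoothness therefore gives the first bound.

Let $w$ be the Fourier weight of $F$ on sets of size at most $d$ that are not contained in $J$. If $N=n$, then $w=0$. Otherwise every variable outside $J$ has influence at most $\mathrm{Inf}(F)/N$, and (2) gives
$$w\le\sum_{i\notin J}\|(\partial_iF)^{\le d}\|^2\le3^d\,\mathrm{Inf}(F)^{3/2}N^{-1/2}.$$
Since $w\le1$, we have $w\le w^{2/3}$. Hence
$$\mathbb Ew\le3^{2d/3}KN^{-1/3}\le\eta^2,$$
where the last step uses $16Ku\ge4Ku\log3+3\log K+6u$. Together with the first bound, this proves the second.

For the third bound, put $Q=2^{34K^2u^2}$. There are at most $(N+1)^d\le Q$ subsets of $J$ of size at most $d$. Keep only their Fourier coefficients, and round each to a multiple of $1/Q$. Rounding adds at most $1/Q\le\eta^2$ to the squared error, so the expected squared error is at most $3\eta^2$. Truncating the resulting function to $[-1,1]$ does not increase it.

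This approximation is determined by $J$ and the rounded coefficients. Its entropy, and hence its mutual information with $F$, is at most
$$N\log n+Q\log(2Q+1)\le2^{70K^2u^2}\ell.\qquad∎$$
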